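# How degenerate can the equations of a set of itemsets be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delacroix, Lenca and Lallich compute the maximum entropy model defined by the frequencies of $r$ itemsets on $m$ items from a system of linear equations and binomials, which has to be zero-dimensional. We determine how badly this requirement can fail. For $m\ge74$ and $1\le r\le2^m$, we construct a downward closed set of $r$ itemsets for which, on the uniform dataset, the complex solutions have dimension at least $\min(r,2^m-r)-6\cdot3^{m/2}$, whichever binomials are used. When all binomials are used, the dimension never exceeds $\min(r,2^m-r)$. For the set of all itemsets of size at most $k$, with $k\ge2$ fixed, suitable datasets without empty cells give dimension $(1-o(1))r$. A curve of solutions already occurs with four items.

For generic frequencies a zero-dimensional system does exist. We show that the number of binomials it needs is $2^{\Theta(2^m)}$ in the worst case.

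*Keywords:* itemset mining, maximum entropy model, mutual constrained independence, likelihood equations, toric ideal, lower bound

## 1. Introduction

A standard way to predict the frequencies of all itemsets from those of some of them is to use the distribution of maximum entropy. Delacroix, Lenca and Lallich [4] obtain this distribution as a model of mutual constrained independence (MCI) and propose to compute it exactly. They write the frequency constraints as linear equations, add binomials until the system has finitely many complex solutions, and pass the result to an algorithm for zero-dimensional systems. They single out the second step as critical, and use heuristics to keep the number of binomials low. This raises three questions:

1. Can the number of solutions always be made finite?
2. If not, how large can the dimension of the solution set be?
3. When it can, how many binomials are needed?

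We answer the first question negatively, contrary to the assertion which follows Lemma 2 in [4, Section 7.2]. The failure occurs for four items and the dataset which contains each possible transaction once. Our main result answers the second question. With $r$ itemsets on $m$ items, the linear equations alone leave $2^m-r$ dimensions, and all the binomials alone leave $r$. We show that the two together can leave the smaller of these numbers, up to $O(3^{m/2})$. The largest possible dimension is thus asymptotically half the number of unknowns. For the third question, we show that the worst case is exponential in the number of unknowns.

The equations in question are the likelihood equations of a log-linear model, which is called hierarchical when the set of itemsets is downward closed. They have mostly been studied for generic data, where the number of solutions is finite and is called the maximum likelihood degree [1, 6]. Améndola, Oldekop and Wiesmann [2, Section 4] describe the non-generic case as largely unexplored, and find infinite solution sets for data with zero entries. For general toric models, examples with positive data are implicit in the study of coupled oscillators. The critical points of $\sum_{i\ne j}t_i/t_j$ include all points with $\sum t_i=\sum1/t_i=0$, the incoherent states of [13]. The dimension there is of the order of the square root of the number of cells. We know of no earlier example for a hierarchical model with positive data, and of no earlier determination of the largest dimension.

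On the third question, the closest work is that of Cattani, Curran and Dickenstein [3]. They exhibit toric ideals of codimension $s$ in which no $s$ binomials generate an ideal of codimension $s$. We give hierarchical models for which $2^{s-O(\log s)}$ binomials are needed to reach this codimension. Katsabekis, Morales and Thoma [10] bound from below the number of binomials needed to cut out a toric variety exactly. Our bound holds under the much weaker requirement that the solution set be finite for a single vector of frequencies.

## 2. Preliminaries

### *2.1. Notations*

We use:

- the set of items $[m]=\{1,\dots,m\}$ and the $N=2^m$ cells $x\in\{0,1\}^m$, with $|x|=\sum_ix_i$;
- the monomial $x^I=\prod_{i\in I}x_i$ of an itemset $I\subseteq[m]$;
- a **constrained set** $\mathcal K$ of itemsets, always containing $\emptyset$, with $r=|\mathcal K|$ and $s=N-r$;
- the transfer matrix $T=(x^I)_{I,x}$, which is unitriangular in a suitable order, and its submatrix $T_{\mathcal K}$ of rows indexed by $\mathcal K$, which has rank $r$.

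For $p\in\mathbb C^N$, the frequency of $I$ is $\sum_xp(x)x^I$. We identify a dataset with its empirical distribution $u$, and write $f=T_{\mathcal K}u$. A **positive dataset** is a probability vector with strictly positive rational entries. The **uniform dataset** has $f_I=2^{-|I|}$.

### *2.2. The polynomial system*

Let $\mathbb T_{\mathcal K}$ be the set of vectors of the form
$$p(x)=\prod_{I\in\mathcal K}\theta_I^{\,x^I},\qquad\theta_I\in\mathbb C^*.$$
It is a subtorus of $(\mathbb C^*)^N$ of dimension $r$. If $\mathcal K$ is downward closed, it contains every nowhere vanishing function which depends only on the items of one $I\in\mathcal K$. Its Zariski closure $X_{\mathcal K}\subseteq\mathbb C^N$ is an irreducible cone.

Each integer vector $v\in\operatorname{Ker}T_{\mathcal K}$ defines a binomial
$$M_v=\prod_{v(x)>0}p(x)^{v(x)}-\prod_{v(x)<0}p(x)^{-v(x)},$$
which vanishes on $X_{\mathcal K}$. The system of [4] is
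$$T_{\mathcal K}\,p=f,\qquad M_v(p)=0\quad(v\in\mathcal Y),\tag{1}$$
for a finite family $\mathcal Y$ of nonzero vectors of this kind. The method of [4] also adds derivable itemsets and forced zeros, but a positive dataset has neither.

Write $\mathcal Z_{\mathcal Y}(\mathcal K,f)$ for the set of complex solutions of (1), and put
$$\mathcal Z^\circ(\mathcal K,f)=\{p\in\mathbb T_{\mathcal K}:T_{\mathcal K}p=f\},\qquad\mathcal Z(\mathcal K,f)=\{p\in X_{\mathcal K}:T_{\mathcal K}p=f\}.$$
Then $\mathcal Z^\circ\subseteq\mathcal Z\subseteq\mathcal Z_{\mathcal Y}$ for every $\mathcal Y$. The set $\mathcal Z^\circ$ is the set of complex critical points of the likelihood. For a positive dataset it has exactly one positive point, the MCI model [1, 4].

### *2.3. Problem statement*

The following standard facts set the limits of the problem.

**Lemma 1.** *Let $\mathcal K$ be a constrained set, and let $f$ range over the vectors of $\mathbb C^{\mathcal K}$ with $f_\emptyset=1$.*

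1. *For all $f$, $\dim\mathcal Z(\mathcal K,f)\le\min(r-1,s)$.*
2. *There is a family $\mathcal Y$ with $|\mathcal Y|<2^N$ such that $\mathcal Z_{\mathcal Y}(\mathcal K,f)=\mathcal Z(\mathcal K,f)$ for all $f$.*
3. *For $f$ outside a proper algebraic subset, $\mathcal Z(\mathcal K,f)$ is finite.*

*Proof.* The set $\mathcal Z$ lies in an affine space of dimension $s$ and is a proper closed subset of $X_{\mathcal K}$. This gives the first statement.

A circuit is a primitive integer kernel vector with minimal nonempty support. Up to sign, it is determined by its support. By a result of Eisenbud and Sturmfels [5, Section 8], the common zero set of the binomials of the circuits is $X_{\mathcal K}$. This gives the second statement.

Finally, $T_{\mathcal K}:X_{\mathcal K}\to\mathbb C^r$ is a morphism between irreducible varieties of equal dimension, so its general fibre is finite. It commutes with scaling, so the same holds over the hyperplane $f_\emptyset=1$. □

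We ask how far the first two bounds can be improved. To bound dimensions from below, we use Krull's theorem in the following form: a *nonempty* subset of $\mathbb T_{\mathcal K}$ defined by $c$ polynomial equations has dimension at least $|\mathcal K|-c$.

## 3. Particular constrained sets

*Four items.* Let $\mathcal K$ consist of $\emptyset$, the four items and the pairs $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$. For $t\in\mathbb C^*$, the vector
$$p_t(x)=\tfrac18\,(-1)^{(x_1+x_3)(x_2+x_4)}\,t^{\,x_1-x_3}$$
lies in $\mathbb T_{\mathcal K}$. Each itemset of $\mathcal K$ omits item 2 or item 4. Summing over an omitted one cancels all cells with $x_1\ne x_3$, and $p_t=1/8$ on the other eight cells. Hence every $I\in\mathcal K$ has frequency $2^{-|I|}$, whatever $t$ is. On the uniform dataset, system (1) therefore has infinitely many solutions, and even infinitely many real ones, for every $\mathcal Y$.

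*Cycles.* The data need not be uniform. It is enough that each item occur in half of the transactions, as when items come from median splits.

**Proposition 1.** *Let $m\ge4$, and let $\mathcal K$ consist of $\emptyset$, the items and the pairs $\{i,i+1\}$, with indices modulo $m$. For every positive dataset in which all items have frequency $1/2$, we have $\dim\mathcal Z^\circ(\mathcal K,f)\ge m-3$.*

*Proof.* Choose $\alpha_i,\beta_i>0$ with $\alpha_i^2=2f_{\{i,i+1\}}$ and $\alpha_i^2+\beta_i^2=1$. For $t\in(\mathbb C^*)^m$, define matrices indexed by $\{0,1\}$:
$$R_i=\begin{pmatrix}\alpha_i&-\beta_i\\ \beta_i&\alpha_i\end{pmatrix},\qquad D_i=\begin{pmatrix}t_i&0\\0&t_i^{-1}\end{pmatrix},\qquad A_i=D_iR_i.$$
The vector $p_t(x)=\frac12\prod_iA_i(x_i,x_{i+1})$ lies in $\mathbb T_{\mathcal K}$, and it determines each $t_i^2$. If $A_1\cdots A_m$ is the identity, the margin of $p_t$ on items $i,i+1$ is
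$$\tfrac12A_i(x_i,x_{i+1})\,A_i^{-1}(x_{i+1},x_i)=\tfrac12R_i(x_i,x_{i+1})^2,$$
which is the margin of the data. So it suffices to solve $A_1\cdots A_m=\mathrm{Id}$ for all $(t_4,\dots,t_m)$ in a dense open set.

Put $L=R_1D_2R_2$ and $W=R_3A_4\cdots A_m$. The equation reads $D_1LD_3=W^{-1}$. In each entry of $W$ the coefficient of $t_4\cdots t_m$ is nonzero, so generically $W^{-1}$ has no zero entry. The product $\delta$ of its diagonal entries is then neither 0 nor 1. The product of the diagonal entries of $L$ is
$$\alpha_1^2\alpha_2^2+\beta_1^2\beta_2^2-\alpha_1\alpha_2\beta_1\beta_2\,(t_2^2+t_2^{-2}),$$
and we choose $t_2$ to make it equal to $\delta$. Then $L$ has no zero entry, and we can choose $t_1,t_3$ so that $D_1LD_3$ and $W^{-1}$ have the same first row. Both have determinant 1 and diagonal product $\delta$, so they are equal. □

The equation $A_1\cdots A_m=\mathrm{Id}$ is a complex form of the closing condition for a spherical polygon with prescribed side lengths [9].

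*Cliques of a graph.* Proposition 1 settles our first question for graphical models.

**Corollary 1.** *Let $\mathcal K$ be the set of cliques of a graph on $[m]$. Then $\mathcal Z(\mathcal K,f)$ is finite for every positive dataset if and only if the graph is chordal.*

*Proof.* Suppose there is an induced cycle of length at least 4. A clique meets it in at most an edge. Take the solutions of Proposition 1 for the uniform dataset on this cycle, and multiply them by the uniform distribution on the other items. This gives infinitely many solutions.

If the graph is chordal, the positive points of $\mathbb T_{\mathcal K}$ satisfy the junction tree identity $p(x)\prod_Sp_S(x_S)=\prod_Cp_C(x_C)$ between their margins on separators and maximal cliques [11]. These points are Zariski dense, so the identity holds on $X_{\mathcal K}$. The margins involved are fixed by $f$ and are positive, so they determine $p$. □

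## 4. Dimension in the worst case

### *4.1. The degeneracy theorem*

**Theorem 1.** *Let $m\ge74$ and $1\le r\le2^m$. There is a downward closed set $\mathcal K$ of $r$ itemsets such that, for the uniform dataset,*
$$\dim\mathcal Z^\circ(\mathcal K,f)\ \ge\ \min(r,\,2^m-r)-6\cdot3^{m/2}.$$

Together with Lemma 1, this shows that the largest dimension of $\mathcal Z(\mathcal K,f)$, over all constrained sets and positive datasets on $m$ items, is $2^{m-1}-O(3^{m/2})$. For $r=2^{m-1}$, the linear equations leave $2^{m-1}$ dimensions, and all the binomials together remove only an exponentially small fraction of them.

### *4.2. Rationale of the construction*

We set one item apart, and arrange that changing its value changes the sign of $p$, except over a small set $C$ of cells of the other items. An itemset which omits this item then sees only $C$. If $C$ has the frequencies of the uniform dataset, all the constraints on such itemsets hold whatever $p$ does elsewhere.

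We need $C$ to be small, to have the right frequency for almost every itemset, and to be described by a sign function involving few itemsets. A random linear code has all three properties. The link between its dual code and its frequencies is the classical one from the theory of orthogonal arrays [7].

### *4.3. Proof of the degeneracy theorem*

Put $n=m-1$ and $E=3^{n/2}$. Define the integer $j$ by $2^j\le(2/\sqrt3)^n<2^{j+1}$, and let $\mathcal B$ be the set of subsets of $[n]$ of size at most $j+1$. Then
$$|\mathcal B|\le\sum_i\binom ni4^{j+1-i}=4^{j+1}(5/4)^n\le4(5/3)^n\le4E.\tag{2}$$

*Preliminary step 1: A linear code.* Given $\ell_0,\dots,\ell_j\in\mathbb F_2^n$, call a sum of a nonempty subfamily of them a *word*. Let $\mathcal G$ be the set of $I\subseteq[n]$ which contain the support of no word. It is downward closed.

**Lemma 2.** *For $n\ge73$, there are linearly independent $\ell_0,\dots,\ell_j$ such that $\mathcal B\subseteq\mathcal G$ and $|\mathcal G|\ge2^n-4E$.*

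*Proof.* Choose the $\ell_i$ independently and uniformly, so that each word is uniform. By (2), the probability that some word has its support in $\mathcal B$ is at most
$$2^{j+1}|\mathcal B|\,2^{-n}\le8(25/27)^{n/2}<1/2.$$
The expected number of sets outside $\mathcal G$ is at most
$$2^{j+1}\sum_{I\subseteq[n]}2^{|I|-n}=2^{j+1}(3/2)^n\le2E.$$
This number therefore exceeds $4E$ with probability at most $1/2$, and some choice avoids both events. For this choice $\mathcal B\subseteq\mathcal G$, and in particular no word is zero. □

*Preliminary step 2: Two sign functions.* Let
$$C=\{x\in\mathbb F_2^n:\ell_1\cdot x=\dots=\ell_j\cdot x=0\},\qquad|C|=2^{n-j}<2E.$$
If $d$ is a word and $I\in\mathcal G$, then $d$ has a nonzero coordinate outside $I$, so $\sum_x(-1)^{d\cdot x}x^I=0$. The indicator of $C$ is $2^{-j}\sum_d(-1)^{d\cdot x}$, where $d$ ranges over the span of $\ell_1,\dots,\ell_j$. It follows that, for all $I\in\mathcal G$,
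$$\sum_{x\in C}x^I=|C|\,2^{-|I|},\qquad\sum_{x\notin C}(-1)^{\ell_0\cdot x}x^I=0.\tag{3}$$
For the second identity, the sums over $\mathbb F_2^n$ and over $C$ both vanish, because each $\ell_0+d$ is a word.

The polynomial $g=1+\prod_{i=1}^j(1+\ell_i\cdot x)$ over $\mathbb F_2$ is 0 on $C$ and 1 elsewhere. Define
$$\eta(x)=(-1)^{g(x)},\qquad w_0(x)=\frac{(-1)^{g(x)(\ell_0\cdot x)}}{2|C|}.$$
Modulo 2, both exponents are sums of monomials of degree at most $j+1$. Hence $\eta$ and $w_0$ lie in $\mathbb T_{\mathcal B}$.

*Preliminary step 3: A family of solutions.*

**Lemma 3.** *Let $\mathcal B\subseteq\mathcal K_1\subseteq\mathcal K_0\subseteq\mathcal G$, and let $\mathcal K=\mathcal K_0\cup\{I\cup\{m\}:I\in\mathcal K_1\}$. For the uniform dataset,*
$$\dim\mathcal Z^\circ(\mathcal K,f)\ge|\mathcal K_0|-|\mathcal K_1|-|C|.$$

*Proof.* Let $\mathcal W$ be the set of functions $w\in\mathbb T_{\mathcal K_0}$ on $\{0,1\}^n$ such that
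$$w(x)=\frac1{2|C|}\quad(x\in C),\qquad\sum_{x\notin C}w(x)x^I=0\quad(I\in\mathcal K_1).$$
By (3), $w_0\in\mathcal W$. By Krull's theorem, $\dim\mathcal W\ge|\mathcal K_0|-|C|-|\mathcal K_1|$.

Write $y$ for the value of item $m$, and put $p_w(x,y)=w(x)\eta(x)^y$. Since $\eta\in\mathbb T_{\mathcal K_1}$, the map $w\mapsto p_w$ is an injective morphism from $\mathcal W$ to $\mathbb T_{\mathcal K}$. For $I\in\mathcal K_0$, the frequency of $I$ under $p_w$ is
$$\sum_xw(x)(1+\eta(x))x^I=\frac1{|C|}\sum_{x\in C}x^I=2^{-|I|}.$$
For $I\in\mathcal K_1$, the frequency of $I\cup\{m\}$ is
$$\sum_{x\in C}w(x)x^I-\sum_{x\notin C}w(x)x^I=2^{-|I|-1}.$$
Thus $p_w\in\mathcal Z^\circ(\mathcal K,f)$. □

*Proof of Theorem 1.* Adding the members of $\mathcal G\setminus\mathcal B$ to $\mathcal B$ in order of increasing size gives downward closed sets of every cardinality from $|\mathcal B|$ to $|\mathcal G|$. We choose $\mathcal K_1\subseteq\mathcal K_0$ among these, so that the set $\mathcal K$ of Lemma 3 is downward closed.

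If $2|\mathcal B|\le r\le|\mathcal B|+|\mathcal G|$, take $\mathcal K_1=\mathcal B$ and $|\mathcal K_0|=r-|\mathcal B|$. The dimension is at least $r-2|\mathcal B|-|C|\ge r-10E$.

If $|\mathcal B|+|\mathcal G|\le r\le2|\mathcal G|$, take $\mathcal K_0=\mathcal G$ and $|\mathcal K_1|=r-|\mathcal G|$. The dimension is at least $2|\mathcal G|-r-|C|\ge2^m-r-10E$.

Since $10E<6\cdot3^{m/2}$, this proves the theorem in both cases. For the remaining $r$ we have $\min(r,2^m-r)<8E$, so the claimed bound is negative. Any downward closed set of size $r$ will then do, as the uniform distribution is a solution. □

## 5. Itemsets of bounded size

### *5.1. Statement*

The sets of Theorem 1 are built for the purpose. We now consider the set $\mathcal K_{m,k}$ of all itemsets of size at most $k$. The case $k=2$ is the one for which explicit formulas are hoped for in [4, Section 7.8]. For fixed $k$, Lemma 1 bounds the dimension by $\binom mk+O(m^{k-1})$, and this bound is again asymptotically attained.

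**Theorem 2.** *Fix $k\ge2$. As $m\to\infty$, there are positive datasets on $m$ items such that*
$$\dim\mathcal Z^\circ(\mathcal K_{m,k},f)\ge(1-o(1))\binom mk.$$
*The right-hand side can be replaced by $\binom mk-O_k(m^{k-1}\log m)$ for all large $m$ if $k\ge3$, and for infinitely many $m$ if $k=2$.*

### *5.2. Proof*

*Preliminary step 1: Hiding the cells outside a set.* We replace the special item of Section 4 by $k+1$ small blocks of items, so that each constrained itemset omits a whole block.

**Lemma 4.** *Let $M=2^a3^b$, and let $P$ be an integer polynomial of degree at most $k-1$ in $x\in\{0,1\}^n$. Suppose that $C=\{x:M\text{ divides }P(x)\}$ is nonempty, and that the uniform distribution on $C$ has the same frequencies on $\mathcal K_{n,k}$ as a positive dataset $u$. If $m\ge n+(k+1)(a+2b)$, then some positive dataset on $m$ items has*
$$\dim\mathcal Z^\circ(\mathcal K_{m,k},f)\ge|\mathcal K_{n,k}|-|C|.$$

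*Proof.* A fair bit is a uniform binary digit. If a pair of bits takes the values $00,01,10,11$ with probabilities $\frac13,\frac16,\frac16,\frac13$, its sum is a uniform ternary digit. Let $\psi$ be the distribution on $\{0,1\}^{a+2b}$ of $a$ fair bits and $b$ such pairs, all independent. Reading the digits in mixed radix gives an integer linear form $\lambda$ which is uniform on $\{0,\dots,M-1\}$ under $\psi$. With $\omega$ a primitive $M$-th root of unity, we get
$$\sum_y\psi(y)\,\omega^{P(x)\lambda(y)}=\begin{cases}1&x\in C,\\0&x\notin C.\end{cases}\tag{4}$$

Split the $m$ items into $x$, blocks $y^{(0)},\dots,y^{(k)}$ of $a+2b$ items each, and $e\ge0$ further items. Let $\mathcal W$ be the set of $w\in\mathbb T_{\mathcal K_{n,k}}$ equal to $1/|C|$ on $C$. It contains a constant function, so its dimension is at least $|\mathcal K_{n,k}|-|C|$. Put
$$p_w=2^{-e}\,w(x)\prod_{i=0}^k\psi(y^{(i)})\,\omega^{P(x)\lambda(y^{(i)})}.$$
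The polynomial $P\lambda$ has degree at most $k$, and $\psi$ is a product of positive functions of at most two items. So $w\mapsto p_w$ is an injective morphism into $\mathbb T_{\mathcal K_{m,k}}$.

An itemset of size at most $k$ omits some block. By (4), summing over that block shows that the cells with $x\notin C$ contribute nothing to its frequency. On the other cells, $p_w=2^{-e}|C|^{-1}\prod_i\psi(y^{(i)})$. The frequency is therefore that of the positive dataset $2^{-e}u(x)\prod_i\psi(y^{(i)})$, for every $w\in\mathcal W$. □

*Preliminary step 2: A small set with the frequencies of a positive dataset.*

**Lemma 5.** *Let $h=\lfloor k/2\rfloor+1$, $n\ge2h$ and $R=\{1,3,\dots,2h-3\}\cup\{n-1\}$. The uniform distribution on $C=\{x\in\{0,1\}^n:|x|\in R\}$ has the same frequencies on $\mathcal K_{n,k}$ as a positive dataset. Moreover, $|C|=O_k(n^{k-1})$.*

*Proof.* The bound on $|C|$ follows from $2h-3\le k-1$.

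The frequency vectors of strictly positive distributions form the relative interior of the convex hull of the columns of $T_{\mathcal K_{n,k}}$. Suppose our vector is on the boundary. A supporting hyperplane then gives a polynomial of degree at most $k$ which is nonnegative on the cube, vanishes on $C$, and does not vanish on the whole cube. Average it over all permutations of the items, as in [12]. We obtain $q(|x|)$, where $q\ne0$ is a univariate polynomial of degree at most $k$, nonnegative on $\{0,\dots,n\}$ and zero on $R$.

Let $z_0<\dots<z_{2h}$ be the points $0,1,\dots,2h-2,n-1,n$. Those of odd index form $R$. Since $\deg q<2h$, the divided difference
$$\sum_i\frac{q(z_i)}{\prod_{l\ne i}(z_i-z_l)}$$
is zero. Its terms of odd index vanish, and its terms of even index are nonnegative. Hence $q$ has $2h+1>k$ roots, a contradiction.

The strictly positive distributions with the required frequencies thus form a nonempty open subset of a rational affine space. This subset contains a rational point. □

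*Proof of Theorem 2.* We apply Lemma 4 to the set $C$ of Lemma 5, which gives dimension at least $\binom nk-O_k(n^{k-1})$. It remains to choose $P$, $M$ and $n$.

If $k\ge3$, then $h\le k-1$. Let $M=2^a$ be the least power of 2 above $m^h$, and take
$$n=m-(k+1)a,\qquad P=\prod_{l\in R}(|x|-l).$$
As $|P|<M$ on the cube, $M$ divides $P(x)$ exactly on $C$. Here $n=m-O_k(\log m)$, which gives the stated bound.

If $k=2$, then $R=\{1,n-1\}$. Take $P=|x|-1$ and $n=M+2$, with $M=2^a3^b\ge2$. Again $M$ divides $P(x)$ exactly on $C$. For $m=2^a+2+3a$ and $b=0$, we get $n=m-O(\log m)$.

For general $m$, let $M$ be the largest number of the form $2^a3^b$ not exceeding $m-2-6\log_2m$. Lemma 4 applies because $a+2b\le2\log_2M$. The positive multiples of $\log_23$ are dense modulo 1, so $M=(1-o(1))m$. □

## 6. The number of binomials

### *6.1. Statement*

By Lemma 1, generic frequencies avoid the degeneracies above. The cost of the reduction is then governed by the size of $\mathcal Y$.

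Let $m\ge4$ and $n=2^{m-3}$. Write a cell as $(x,y)$, with $x\in\{0,1\}^{m-3}$ and $y=(y_1,y_2,y_3)$. Let $\mathcal H_m$ consist of all itemsets except:

- the $n-1$ itemsets which strictly contain $\{y_1,y_2,y_3\}$;
- the itemset which omits only $y_1$, and the itemset which omits only $y_2$.

The set $\mathcal H_m$ is downward closed, and $s=n+1$.

**Theorem 3.** *If $\mathcal Z_{\mathcal Y}(\mathcal H_m,f)$ is finite for at least one vector $f$, then*
$$|\mathcal Y|\ \ge\ \frac1n\binom n{n/2+1}=2^{\,2^{m-3}-O(m)}.$$
*The same bound holds if the binomials of $\mathcal Y$ define a set of codimension $s$. Consequently, the number of binomials needed to make (1) zero-dimensional for generic $f$ is $2^{\Theta(2^m)}$ in the worst case over constrained sets on $m$ items.*

With nine items, for instance, a basis of the kernel has 65 vectors, and more than $2\cdot10^{16}$ binomials are necessary.

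### *6.2. Proof*

If $v$ has both a positive and a negative entry on a set $S$ of cells, then $M_v$ vanishes wherever $p$ is zero on $S$. This observation is standard [3, 8], and also underlies Lemma 2 of [4]. We construct many sets $S$ which must each be dealt with, such that any one vector deals with very few of them.

*Preliminary step 1: The kernel.* Put $\sigma_x=(-1)^{|x|}$. We claim that the kernel of $T_{\mathcal H_m}$ consists of the vectors
$$v(x,y)=(-1)^{|y|}\bigl(\xi_x+\sigma_x(\mu y_1+\tau y_2)\bigr),\qquad\sum_x\xi_x=0,\tag{5}$$
where $\mu$, $\tau$ and the $\xi_x$ are scalars.

Indeed, the alternating sum of a monomial over a cube vanishes unless the monomial contains every variable. The term in $\xi$ thus has frequency zero on itemsets which do not contain all three $y_i$. It also has frequency zero on $\{y_1,y_2,y_3\}$, since $\sum\xi_x=0$. The term in $\mu$ has frequency zero unless the itemset contains every item other than $y_1$, and similarly for $\tau$ and $y_2$. So the vectors (5) lie in the kernel. They form a space of dimension $(n-1)+2=s$, which proves the claim.

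*Preliminary step 2: Coordinate subspaces.* Call a pair of vectors $\varepsilon,\zeta\in\{0,1\}^n$, indexed by $x$, *admissible* if
$$\sum_x\sigma_x\varepsilon_x=1,\qquad\sum_x\sigma_x\zeta_x=0.$$
Half of the $\sigma_x$ are positive. By Vandermonde's identity, there are $\binom n{n/2+1}$ choices of $\varepsilon$ and $\binom n{n/2}$ choices of $\zeta$.

Let $S(\varepsilon,\zeta)$ contain, for each $x$, the cell $(x,y)$ with $y_1=\varepsilon_x$, $y_2=\zeta_x$ and $|y|$ even. It has $n=s-1$ elements. The entries of (5) on these cells are
$$e_x=\xi_x+\sigma_x(\mu\varepsilon_x+\tau\zeta_x),\qquad\text{and}\qquad\sum_xe_x=\mu.\tag{6}$$
Every $e\in\mathbb C^n$ arises in this way: take $\mu=\sum e_x$, $\tau=0$ and $\xi_x=e_x-\sigma_x\mu\varepsilon_x$. Restriction to $S(\varepsilon,\zeta)$ therefore maps the kernel, of dimension $n+1$, onto $\mathbb C^n$. It follows that, for every $f$, the set
$$\{p:\ T_{\mathcal H_m}p=f,\ \ p=0\text{ on }S(\varepsilon,\zeta)\}\tag{7}$$
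is an affine line.

*Preliminary step 3: Counting.* Say that a nonzero real kernel vector *serves* an admissible pair if its entries (6) are all nonnegative or all nonpositive.

**Lemma 6.** *A vector serves at most $n\binom n{n/2}$ admissible pairs.*

*Proof.* Suppose first that $\mu=0$. If the vector serves $(\varepsilon,\zeta)$, then (6) gives $e=0$, so $\xi_x=-\sigma_x\tau\zeta_x$. Since the vector is nonzero, $\tau\ne0$, and $\zeta$ is determined. At most $\binom n{n/2+1}$ pairs are served.

Otherwise, rescale so that $\mu=1$, and fix $\zeta$. A pair is served exactly when $e$ lies in the simplex $\{e\ge0,\ \sum e_x=1\}$. Two different choices of $\varepsilon$ give vectors $e$ which differ by a nonzero integer vector. Two points of the simplex with such a difference are both vertices. Hence at most $n$ choices of $\varepsilon$ are served for each $\zeta$. □

*Proof of Theorem 3.* Suppose no vector of $\mathcal Y$ serves some admissible pair. Then all the binomials vanish on the subspace where $p=0$ on $S(\varepsilon,\zeta)$. This subspace has codimension $s-1$ and contains the line (7) for every $f$, which contradicts either hypothesis. Every admissible pair is therefore served, and Lemma 6 gives
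$$|\mathcal Y|\cdot n\binom n{n/2}\ge\binom n{n/2+1}\binom n{n/2}.$$
The upper bound in the last statement comes from Lemma 1. □

The same argument applies to every family satisfying the conclusion of Lemma 2 of [4], which forbids precisely such coordinate subspaces. No improvement of the heuristics used there can make the family polynomial in $N$ in the worst case.

## 7. Consequences for the algebraic method

Our results concern the system (1). They do not affect the existence or uniqueness of the MCI model. Theorems 1 and 2 apply to computations with given rational frequencies, and the frequencies they use are not generic. Theorem 3 applies to all frequencies, and thus also to the formal computations of [4, Section 7.6].

For positive datasets, both obstructions disappear if one leaves the form (1) and saturates in the usual way, with one more unknown $z$.

**Proposition 2.** *Let $f$ come from a positive dataset, and let $\mathcal Y$ consist of the $s$ columns of $T^{-1}$ indexed by the itemsets outside $\mathcal K$. Add to (1) the equation*
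$$z\cdot\det\bigl(T_{\mathcal K}\operatorname{diag}(p)\,T_{\mathcal K}^{\mathsf T}\bigr)\prod_xp(x)=1.$$
*The resulting system has finitely many solutions, and one of them is the MCI model.*

*Proof.* Since $T$ is unimodular, each $p\in(\mathbb C^*)^N$ can be written uniquely as $\prod_I\theta_I^{x^I}$, with $I$ ranging over all itemsets. The binomials say that $\theta_I=1$ for $I\notin\mathcal K$, so every solution has $p\in\mathbb T_{\mathcal K}$. The determinant is the Jacobian of $\theta\mapsto T_{\mathcal K}p$ in logarithmic coordinates. Every solution is therefore isolated, and an algebraic set of isolated points is finite. At the MCI model, $p$ is positive and the matrix is positive definite. □

This restores the correctness of the method for positive datasets, at the price of an equation of degree $N+r+1$. We make no claim about its running time.

## 8. Conclusion

The equations of a set of itemsets can be almost as degenerate as a dimension count allows, even for downward closed sets and the uniform dataset. With suitable positive datasets, the same holds for all itemsets of size at most $k$, for each fixed $k\ge2$. For generic frequencies, binomials suffice to make the solution set finite, but exponentially many in the number of unknowns may be required.

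Three quantities remain undetermined. We do not know the true order of the error term in Theorem 1. The constant in the exponent of Theorem 3 lies between $1/8$ and 1. Finally, the datasets of Theorem 2 are not uniform, and we have not determined the dimension for $\mathcal K_{m,k}$ on the uniform dataset.
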